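# Global Min-cuts in RNC by Contracting Uphill

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of Karger's theorem that all min-cuts of a connected, undirected graph with arbitrary positive weights can be found, with high probability, in $O(\log^2 n)$ time on $mn^2\log n$ processors. As in the original, arithmetic on weights has unit cost and $m$ is polynomial in $n$. The algorithm repeats one step $O(\log n)$ times: every vertex draws a random incident edge, and contracts it if it leads to a vertex of larger degree. A single induction shows that any given min-cut is found with probability $\Omega(n^{-2})$. Since the step is already parallel, the proof needs no random edge permutation, exponential variates, reduction of weights, or subroutine for graph connectivity or spanning trees.

## 1 Introduction

Let $G$ be a connected, undirected graph with $n\ge2$ vertices and $m$ edges, each edge $e$ having a weight $w_e>0$. Parallel edges are allowed, with $m=n^{O(1)}$. A *cut* is an unordered partition of the vertices into two nonempty sides. Its weight is the total weight of the edges joining the sides, and a *min-cut* is a cut of least weight. The *degree* $d_v$ is the total weight of the edges at $v$. "With high probability" means with probability $1-O(n^{-a})$, for any constant $a>0$ fixed in advance.

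The main theorem of Karger [Kar93, Theorem 4.2] is that a min-cut can be found with high probability in $O(\log^2 n)$ time on a CRCW PRAM with $mn^2\log n$ processors, however large the weights are. The same computation finds every min-cut. Our subject is a simpler proof of this theorem.

### 1.1 Previous Work

Karger contracts one random edge at a time. A brief telescoping product shows that a given min-cut survives all $n-2$ contractions with probability at least $\binom n2^{-1}$. That process is sequential, and most of the proof goes into simulating it in parallel. The simulation has three parts.

1. The process is recast in terms of a weighted random permutation of the edges.
2. The permutation is generated from random bits. One method approximates exponential variates. The other samples edges in batches, which takes a lemma on the decay of the unsampled weight and a maximum spanning tree to limit the range of relevant weights.
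3. The cut is recovered from the permutation, either by binary search with a logarithmic-time connectivity algorithm or by a parallel minimum spanning tree algorithm.

The simplest proof we know of takes this route with exponential variates; see Karger and Stein [KS96], who also add a recursion that saves processors. Karger and Williamson [KW20] give a cleaner analysis of sequential recursive contraction. Tree packing leads to parallel algorithms with far less work [Kar00, AB21], and the problem is in deterministic $\mathcal{NC}$ [KM97], but those results have much longer proofs.

The closest work to ours is that of Ghaffari, Nowicki and Thorup [GNT20] on simple unweighted graphs. They let each vertex sample incident edges, and contract all the samples. Their Lemma 2.7 shows that, with one sample per vertex, a min-cut with no singleton side survives with constant probability. Our survival estimate (2.2) is an adaptation of their argument. With its constant optimized, that argument gives survival probability $1/16$ for a step that at least halves the number of vertices. Iterating it therefore guarantees only $\Omega(n^{-4})$, where Karger's processor bound calls for $\Omega(n^{-2})$.

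We use several other familiar devices. Ordering the ends of an edge by degree appears in [CN85, Lub86]. Merging along one chosen edge per vertex goes back to Borůvka's spanning tree algorithm, and doing so by pointer jumping is standard [HCS79]. The counting argument in Corollary 2.1 and the rounding in Section 3.2 come from [Kar93]; we include their proofs.

### 1.2 New Results

We contract a sampled edge only if it was sampled by its endpoint of smaller degree. Each edge of the min-cut is then at risk from just one end, which raises $1/16$ to $1/4$. That end is also the one more likely to sample the edge, so half the vertices still disappear in expectation. Paying a factor of $4$ for each halving gives the exponent $2$.

Section 2 turns this observation into a proof. It is a few lines longer than Karger's telescoping product, and it makes all three parts of the simulation unnecessary. Sections 3 and 4 carry out the algorithm as written, using prefix sums, pointer jumping and sorting. Parallel sorting, which Karger also uses, is the only result we import.

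The outcome, Theorem 4.1, has Karger's time and processor bounds, allows arbitrary positive weights, and finds all min-cuts. It uses only fair coins and does not need concurrent writes. We do not address the other results of [Kar93], such as the exact bound $\binom n2$ on the number of min-cuts.

## 2 The Uphill Algorithm

Name the vertices by distinct integers. Order them by degree, breaking ties by name, and direct each edge *uphill*, from its earlier endpoint (the *tail*) to its later one (the *head*).

Contracting an edge merges its endpoints. Loops are discarded and parallel edges are kept. Each cut of a contracted graph is a cut of the original graph with the same weight, and we identify the two. The algorithm is given in Figure 1.

```
Trial(G, k)
    if G has only one vertex, stop
    choose a vertex uniformly at random, and
        report the cut separating it from the rest
    if k = 0, stop
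    every vertex v independently draws one incident edge,
        taking e with probability w_e / d_v
    contract every edge that was drawn by its tail, giving G'
    Trial(G', k - 1)
```

Figure 1: The Uphill Algorithm

A vertex draws from all its incident edges, and a draw that leads downhill has no effect. Degrees and directions are recomputed in each call, which we refer to as a *round*.

The contracted edges all lead uphill, and at most one leaves each vertex. They therefore form a forest directed toward its roots. In particular, each contracted edge lowers the number of vertices by exactly one. A merged vertex takes the name of its root.

**THEOREM 2.1.** *For every integer $k\ge0$, Trial$(G,k)$ reports any given min-cut of $G$ with probability at least*
$$f_k(n)=4^{-k}\Bigl(1-\frac{n-2}{2^k}\Bigr).$$

*Proof.* We use induction on $k$. We may assume $n\le 2^k+1$, since otherwise $f_k(n)\le0$. If $k=0$, then $n=2$ and the only cut is reported. If $k\ge1$ and the given cut has a singleton side, it is reported at once with probability at least $1/n\ge4^{-k}\ge f_k(n)$. So let $k\ge1$, and let both sides have at least two vertices.

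Write $C$ for the set of edges crossing the cut and $c$ for their total weight. An edge $e=uv$ is contracted with probability $p_e=w_e/\min(d_u,d_v)$. Every degree is the weight of a cut, and so is at least $c$. Thus
$$\sum_e p_e\ \ge\ \frac12\sum_{e=uv}\Bigl(\frac{w_e}{d_u}+\frac{w_e}{d_v}\Bigr)=\frac n2,
\qquad\quad
\sum_{e\in C}p_e\ \le\ \sum_{e\in C}\frac{w_e}{c}=1. \tag{2.1}$$

Let $S$ be the event that this round contracts no edge of $C$. Let $y_v$ be the sum of $p_e$ over the edges of $C$ with tail $v$. At most half the weight at $v$ lies in $C$, or else moving $v$ to the other side would give a lighter cut. Hence $y_v\le1/2$. By convexity, $4^{-y}\le1-y$ on $[0,1/2]$. Independence and (2.1) now give
$$\Pr[S]=\prod_v(1-y_v)\ \ge\ 4^{-\sum_v y_v}\ \ge\ \frac14. \tag{2.2}$$

Given $S$, an edge $e\notin C$ with tail $v$ is contracted with probability $p_e/(1-y_v)\ge p_e$. By (2.1), the number $n'$ of vertices of $G'$ therefore satisfies
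$$\mathbb E[n'\mid S]\ \le\ n-\sum_{e\notin C}p_e\ \le\ \frac n2+1.$$

When $S$ occurs, the given cut is a min-cut of $G'$, so the induction hypothesis applies. Since $f_{k-1}$ is affine and decreasing,
$$\begin{aligned}
\Pr[\text{reported}]&\ \ge\ \tfrac14\Pr[\text{reported}\mid S]\\
&\ \ge\ \tfrac14\,\mathbb E[f_{k-1}(n')\mid S]
\ \ge\ \tfrac14\, f_{k-1}\Bigl(\frac n2+1\Bigr)=f_k(n).\qquad\square
\end{aligned}$$

From now on, fix $k=\lceil\log_2 n\rceil+1$ and $T=\lceil32(a+3)\,n^2\ln n\rceil$.

**COROLLARY 2.1.** *With probability $1-O(n^{-a})$, every min-cut is reported in at least one of $T$ independent runs of Trial$(G,k)$. In that case the lightest reported cuts are exactly the min-cuts.*

*Proof.* Since $2n\le2^k<4n$, we have $f_k(n)\ge1/(32n^2)$. A given min-cut is thus missed by all the trials with probability at most $n^{-a-3}$. One trial reports at most $k+1$ cuts, so by linearity of expectation there are at most $32(k+1)n^2$ min-cuts. A union bound finishes the proof. $\square$

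## 3 Sequential Implementation

A round involves two operations, contracting a forest and drawing from a weighted list. We describe both in a form that also works in parallel. Additions and comparisons of weights take unit time, as does a fair coin flip.

### 3.1 Contracting the Forest

Name the original vertices $1,\dots,n$. For each original vertex $u$, store the name $\ell(u)$ of the current vertex containing it; initially $\ell(u)=u$. The current vertices are the names $v$ with $\ell(v)=v$. An input edge $uv$ now joins $\ell(u)$ to $\ell(v)$, and is ignored if these are equal. The cut around a current vertex $v$ has side $\{u:\ell(u)=v\}$ and weight $d_v$.

After the draws, let $\pi(v)$ be the head of the edge drawn by $v$. Note that $\pi(v)=v$ exactly when $v$ drew a downhill edge, that is, when $v$ is a root. Perform $\pi(v)\leftarrow\pi(\pi(v))$ for all current $v$ simultaneously, $\lceil\log_2 n\rceil$ times. Each repetition doubles the number of forest steps that a pointer covers, so every pointer ends at its root. Setting $\ell(u)\leftarrow\pi(\ell(u))$ for all $u$ completes the contraction.

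### 3.2 Strong Polynomiality

Suppose we must draw from $s$ nonnegative weights with prefix sums $0=W_0\le\dots\le W_s$, where $W_s>0$. Flip $b$ coins to form a uniform integer $j\in[0,2^b)$, and take the unique $i$ with
$$2^bW_{i-1}\ \le\ jW_s\ <\ 2^bW_i. \tag{3.1}$$
Each product takes $O(b)$ additions, by repeated doubling. The uniform choice of a current vertex is also such a draw: give $u\in\{1,\dots,n\}$ weight $1$ if $\ell(u)=u$, and weight $0$ otherwise.

**LEMMA 3.1.** *For some $b=O(\log n)$ independent of the weights, Corollary 2.1 still holds when every draw is made by (3.1).*

*Proof.* An exact draw takes a uniform real $U\in[0,1)$ and selects the $i$ with $W_{i-1}\le UW_s<W_i$. Couple it to (3.1) by setting $j=\lfloor2^bU\rfloor$. The two draws can differ only if the interval $[j/2^b,(j+1)/2^b)$ contains one of $W_1/W_s,\dots,W_s/W_s$. This has probability at most $s/2^b$.

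The $T$ trials make at most $T(k+1)(n+1)$ draws, each with $s\le m+1$. So the exact and rounded computations ever diverge with probability at most $T(k+1)(n+1)(m+1)/2^b$. The numerator is polynomial in $n$, and a suitable $b=O(\log n)$ makes the ratio at most $n^{-a}$. $\square$

**COROLLARY 3.1.** *A min-cut can be found with high probability in $O(mn^2\log^3 n)$ sequential time, storing $O(n)$ numbers besides the read-only input.*

*Proof.* In each round, one pass over the edges computes the degrees. A second pass keeps a running sum at each vertex and tests (3.1). Together with the report and the contraction, this takes $O(m\log n)$ time. There are at most $T(k+1)$ rounds in all, and we retain only the lightest cut seen. $\square$

## 4 Parallel Implementation

We use Cole's theorem [Col88] that $N$ keys can be sorted in $O(\log N)$ time by $N$ processors on a CREW PRAM. Within the same bounds, repeated doubling computes the minimum of $N$ numbers, or the prefix sums within each block of an array divided into consecutive blocks.

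**THEOREM 4.1.** *Let $G$ be a connected, undirected graph with $n\ge2$ vertices, $m=n^{O(1)}$ edges and arbitrary positive weights. With high probability, all its min-cuts can be found in $O(\log^2 n)$ time by $mn^2\log n$ processors on a CREW (hence also a CRCW) PRAM with fair coins and unit-cost addition and comparison of weights. For integer weights written in binary, the min-cut problem is in $\mathcal{RNC}$.*

*Proof.* Run the $T$ trials side by side, with $O(m)$ processors each; recall that $n\le m+1$. A round consists of the following steps, each taking $O(\log n)$ time.

1. Compute the prefix sums of the indicators of $\ell(u)=u$. Stop if only one current vertex remains.
2. List each non-loop edge once under each of its two current endpoints, and sort by endpoint. Prefix sums in the block of $v$ give the numbers $W_i$ for $v$, the last of which is $d_v$.
3. Make all the draws. For each list, one processor generates $j$, and one processor per entry tests (3.1). Exactly one entry passes, and it records the result.
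4. For the uniformly chosen vertex $v$, write out $d_v$ and the indicator vector of $\{u:\ell(u)=v\}$.
5. Unless this is the last round, contract as in Section 3.1.

No step needs a concurrent write. There are at most $k+1$ rounds, so the trials finish in $O(\log^2 n)$ time. Another $O(\log n)$ time suffices to find the least reported weight and mark the reports attaining it. By Corollary 2.1 and Lemma 3.1, with high probability the marked reports list exactly the min-cuts, possibly with repetitions.

We have used $O(mT)=O(mn^2\log n)$ processors. Letting each processor simulate a constant number of others moves the hidden constant into the running time.

Finally, if the weights are integers of at most $L$ bits, every number computed has $L+O(\log n)$ bits. Addition and comparison of such numbers are in $\mathcal{NC}$. Hence, counting bit operations, the time is polylogarithmic and the number of processors is polynomial in the input length. $\square$

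## 5 Open Questions

The bound $y_v\le1/2$ uses the exact minimality of the cut. Karger's one-edge process extends to cuts within a constant factor $\alpha$ of the minimum, finding each with probability $\Omega(n^{-2\alpha})$, and also to multi-way cuts. Is there an equally simple rule, working in $O(\log n)$ rounds of independent draws at the vertices, that matches those bounds?
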